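# THE LIMITS OF PARTIAL REGULARIZATION WHEN THE MULTIPLIERS ARE UNBOUNDED

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Let $A$ and $B$ be maximal monotone operators on $\mathbb R^n$, $n\ge2$, whose domains meet, and let $A_\lambda$ be the Moreau-Yosida approximation of $A$. Mahey and Pham Dinh Tao asked what becomes of the zeros $x_\lambda$ of $A_\lambda+B$, as $\lambda\downarrow0$, when the multipliers $A_\lambda x_\lambda$ are unbounded. For $B$ strongly monotone we find the exact growth condition: if $\theta(\lambda)$ is nonincreasing and $\lambda\theta(\lambda)$ nondecreasing, the bound $\|A_\lambda x_\lambda\|\le\theta(\lambda)$ forces $x_\lambda$ to converge if and only if $\int_0^1\theta(\lambda)\lambda^{-1/2}d\lambda<\infty$. Without assuming strong monotonicity, we then determine all possible sets of graph limits of $A_\lambda+B$. Apart from singletons, they are the compact connected sets of maximal monotone operators whose graphs share a point and whose domains lie in one hyperplane. Each of them occurs under any bound $\theta$ for which the integral diverges.*

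**Résumé.** — *On étudie la régularisation partielle $A_\lambda+B$ de deux opérateurs maximaux monotones de $\mathbb R^n$, $n\ge2$, dont les domaines se rencontrent. Pour $B$ fortement monotone, on détermine le seuil de croissance des multiplicateurs qui garantit la convergence des solutions régularisées. Dans le cas général, on décrit tous les ensembles de valeurs d'adhérence de $A_\lambda+B$ au sens des graphes.*

## 1. INTRODUCTION

Let $A$ and $B$ be maximal monotone operators on $X=\mathbb R^n$, $n\ge2$. Partial regularization replaces the inclusion

$$0\in(A+B)x \tag{$P$}$$

by the family of inclusions

$$0\in(A_\lambda+B)x,\qquad A_\lambda=\frac1\lambda\big(I-(I+\lambda A)^{-1}\big),\quad\lambda>0. \tag{$P_\lambda$}$$

The solutions $x_\lambda$ of $(P_\lambda)$ are the fixed points of $(I+\lambda B)^{-1}(I+\lambda A)^{-1}$. We call $y_\lambda=A_\lambda x_\lambda$ the *multiplier*.

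The convergence theorems of Mahey and Pham Dinh Tao [12], like the theorem of Brezis, Crandall and Pazy [5] which they extend, rest on the boundedness of $y_\lambda$. For $B$ strongly monotone, $y_\lambda$ is bounded exactly when $(P)$ has a solution, and $x_\lambda$ is then within $O(\sqrt\lambda)$ of it [12, Theorem 3]. Section 5 of [12] asks what happens otherwise. In particular, is a cluster point of $x_\lambda$ a zero of a *maximal continuation* of $A+B$, that is, of a maximal monotone operator containing it? In the example given there, a cylinder tangent to a plane, the multipliers diverge and the method still selects the natural continuation.

That a cluster point is a zero of some maximal continuation is easy (see the end of section 2). The difficulty is to know whether the method selects a continuation, and which ones it can produce. Attouch, Baillon and Théra [2] proved that $A_\lambda+B$ converges in the sense of graphs when the closure of $A+B$ is maximal. They also proved it when $A$ and $B$ are the subdifferentials of convex functions with a proper sum. García and Lassonde [7] showed that the *variational sum* of [2], a lower limit of regularized sums, is a representable extension of $A+B$, and they recorded its maximality as an open question. Irregular behaviour is known for other paths, namely central paths and Tikhonov paths ([3], [8]).

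We settle two questions under the assumption $D(A)\cap D(B)\ne\emptyset$.

The first is how far the boundedness of the multipliers can be relaxed when $B$ is strongly monotone. We always have $\|y_\lambda\|=O(\lambda^{-1/2})$. We show that $x_\lambda$ converges as soon as

$$\int_0^1\frac{\|y_\lambda\|}{\sqrt\lambda}\,d\lambda<\infty \tag{1}$$

(Theorem 1), and that this growth condition is optimal (Theorem 4). For instance, the bound $\|y_\lambda\|=O(\lambda^{-1/2}|\log\lambda|^{-p})$ guarantees convergence if and only if $p>1$.

The second is what can happen in the logarithmic gap between these two bounds. If $A_\lambda+B$ does not converge, its graph limits form a compact connected set, their graphs share a point, and their domains lie in one hyperplane. Our main result (Theorems 2 and 3) is that there is no other restriction. Every such set occurs in the same space $\mathbb R^n$, with $A$ the normal cone of the hyperplane and with multipliers that only just violate (1). In particular, a nonmaximal sum can have *all* its maximal continuations as limits.

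Section 5 also contains an explicit planar example. It shows that the convergence theorem of [2] for subdifferentials does not extend to cyclic monotonicity of any finite order.

## 2. PRELIMINARY RESULTS

Operators are identified with their graphs. We use the following classical facts ([4], [10], [13]), valid in any Euclidean space.

**PROPOSITION 1 :**

1. *Every monotone operator has a maximal continuation. Every nonexpansive map defined on a subset of the space has a nonexpansive extension to the whole space (Kirszbraun).*
2. *A monotone operator $T$ is maximal if and only if $I+T$ is onto. The maximal monotone operators are the sets of pairs $\big(\frac{w+Nw}2,\frac{w-Nw}2\big)$, where $w$ ranges over the space and $N$ is a nonexpansive self-map (Minty).*
3. *$A_\lambda x\in A(x-\lambda A_\lambda x)$, and $A_\lambda+B$ is maximal monotone.*
4. *If $B$ is strongly monotone with constant $\alpha$, then $(I+\lambda B)^{-1}(I+\lambda A)^{-1}$ is Lipschitzian with ratio $1/(1+\alpha\lambda)$. Hence $(P_\lambda)$ has exactly one solution.*

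We give the set of maximal monotone operators the topology of graph convergence [1]: $T_j\to T$ when $(I+T_j)^{-1}\to(I+T)^{-1}$ pointwise, or equivalently uniformly on bounded sets. This topology is metrizable. By Ascoli's theorem and Proposition 1.2, a family whose resolvents are bounded at one point is relatively compact. We put

$$\omega(A,B)=\{T\mid A_{\lambda_j}+B\to T\text{ for some sequence }\lambda_j\downarrow0\}.$$

For $\xi\in X$ we write

$$x_\lambda(\xi)=(I+A_\lambda+B)^{-1}\xi,\qquad y_\lambda(\xi)=A_\lambda x_\lambda(\xi).$$

These are the solution and the multiplier of $(P_\lambda)$ when $B$ is replaced by the strongly monotone operator $I+B-\xi$.

**PROPOSITION 2 :** *Let $B$ be strongly monotone with constant $\alpha$, and let $a\in Ax_0$, $b\in Bx_0$.*

1. $\alpha\|x_\lambda-x_0\|^2+\lambda\|y_\lambda\|^2\le\alpha^{-1}\|a+b\|^2+\lambda\|a\|^2$.
2. *The cluster points of $x_\lambda$ as $\lambda\downarrow0$ belong to $\overline{D(A)}\cap\overline{D(B)}$.*
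3. *If $y_\lambda$ is unbounded as $\lambda\downarrow0$, this intersection lies in a hyperplane.*

*Proof :* Put $z_\lambda=x_\lambda-\lambda y_\lambda$, so that $y_\lambda\in Az_\lambda$ and $-y_\lambda\in Bx_\lambda$. Adding the inequalities $\langle y_\lambda-a,z_\lambda-x_0\rangle\ge0$ and $\langle-y_\lambda-b,x_\lambda-x_0\rangle\ge\alpha\|x_\lambda-x_0\|^2$ gives

$$\alpha\|x_\lambda-x_0\|^2+\lambda\|y_\lambda\|^2\le-\langle a+b,x_\lambda-x_0\rangle+\lambda\langle a,y_\lambda\rangle .$$

Young's inequality yields part 1. Thus $x_\lambda$ stays bounded and $x_\lambda-z_\lambda\to0$, which proves part 2.

For part 3, take a sequence along which $\|y_\lambda\|\to\infty$, $y_\lambda/\|y_\lambda\|\to\zeta$ and $x_\lambda\to\bar x$. Divide the monotonicity inequalities by $\|y_\lambda\|$ and pass to the limit. We get $\langle\zeta,\bar x-u\rangle\ge0$ for $u\in D(A)$ and $\langle\zeta,\bar x-u\rangle\le0$ for $u\in D(B)$. So the intersection lies in $\bar x+\zeta^\perp$. ■

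Now let $B$ be arbitrary, and let $a\in Ax_0$, $b\in Bx_0$, $\xi=x_0+a+b$. Part 1, applied to $I+B-\xi$, gives $\|x_\lambda(\xi)-x_0\|^2\le\lambda\|a\|^2$. We recover the known inclusion (see [7])

$$A+B\subset T\qquad\text{for every }T\in\omega(A,B). \tag{2}$$

If solutions $x_{\lambda_j}$ of $(P_{\lambda_j})$ tend to $x$, the resolvents of $A_{\lambda_j}+B$ are bounded at $x$. A subsequence of these operators then tends to some $T$, and $0\in Tx$. By (2), $x$ is a zero of a maximal continuation of $A+B$.

In our constructions, $H$ is a hyperplane and $A=\partial\chi_H$ is its normal cone operator. After a rigid motion, $X=L\times\mathbb R$ with $L=\mathbb R^{n-1}$, and

$$H=L\times\{0\},\qquad A(s,0)=\{0\}\times\mathbb R,\qquad A_\lambda(s,t)=(0,t/\lambda).$$

We shall also use the following fact.

(C) *A nonempty compact connected metric space is the set of cluster points of a sequence of its points in which consecutive distances tend to zero.*

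Indeed, for each $j$, connectedness gives a finite chain with steps at most $1/j$ which leaves a fixed point, visits a $1/j$-net and returns. It suffices to concatenate these chains.

## 3. THE GROWTH OF THE MULTIPLIERS

### 3.1. Profiles

We call *profile* a nonincreasing function $\eta:(0,1]\to[0,\infty)$ such that $\tau(\lambda)=\lambda\eta(\lambda)$ is nondecreasing. A profile is locally Lipschitzian, and it is either positive or identically zero. We attach to it

$$\Pi(\lambda,\mu)=\big(\eta(\mu)-\eta(\lambda)\big)\big(\tau(\lambda)-\tau(\mu)\big),\qquad \ell(\lambda)=\int_\lambda^1\sqrt{-\eta'\tau'} .$$

The Cauchy-Schwarz inequality and the identity $\tau'=\eta+\lambda\eta'$ give respectively

$$\big(\ell(\lambda)-\ell(\mu)\big)^2\le\Pi(\lambda,\mu),\qquad -\eta'\tau'\le\frac{\eta^2}{4\lambda}\quad\text{a.e.} \tag{3}$$

A profile is *critical* if $\lambda\eta(\lambda)^2\to0$ and $\ell(\lambda)\to\infty$ as $\lambda\downarrow0$. In that case $\tau\to0$ and, by (3), $\eta\to\infty$.

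**LEMMA 1 :** *If $\theta$ is a profile with $\int_0^1\theta(\lambda)\lambda^{-1/2}d\lambda=\infty$, there is a critical profile $\eta\le\theta$.*

*Proof :* Put $\lambda=e^{-2t}$ and $\rho(t)=\sqrt\lambda\,\eta(\lambda)$, so that $\eta=e^t\rho$ and $\tau=e^{-t}\rho$. Positive profiles correspond to the functions $\rho$ such that $\log\rho$ is 1-Lipschitzian on $[0,\infty)$. Moreover

$$\int_0^1\frac{\eta}{\sqrt\lambda}\,d\lambda=2\int_0^\infty\rho\,dt,\qquad \ell(0+)=\int_0^\infty\sqrt{\rho^2-\rho'^2}\,dt .$$

Let $\rho_0$ correspond to $\theta$. For each $c>0$ we have $\int\min(\rho_0,c)=\infty$. Indeed, either $\rho_0<c$ eventually, or $\rho_0\ge c/e$ on infinitely many disjoint unit intervals.

We can therefore choose a function $\kappa\downarrow0$, with $\log\kappa$ 1-Lipschitzian, which stays at each value $e^{-j}$ until the integral of $\min(\rho_0,\kappa)$ has increased by 1. Then $\rho_1=\min(\rho_0,\kappa)$ tends to zero, is not integrable, and has a 1-Lipschitzian logarithm. Define

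$$h(t)=\frac14\int_t^{t+4}\log\rho_1-2,\qquad\rho=e^h .$$

We have $e^{-4}\rho_1\le\rho\le\rho_1$, $|h'|\le1$ and $|h''|\le1/2$ a.e. Since $(\rho h')'=\rho(h'^2+h'')$,

$$\int_0^T\rho\sqrt{1-h'^2}\ \ge\int_0^T\rho(1-h'^2)=\int_0^T\rho(1+h'')-\big[\rho h'\big]_0^T\ \longrightarrow\ \infty .$$

So $\rho$ defines the required profile. ■

### 3.2. Convergence of the regularized solutions

The first inequality in the next proof is the starting point of the classical argument ([4], [5]). We use it to bound the speed of $x_\lambda$.

**THEOREM 1 :** *Let $B$ be strongly monotone with constant $\alpha$. Then $\eta(\lambda)=\|y_\lambda\|$ is a profile, and*

$$\alpha\|x_\lambda-x_\mu\|^2\le\Pi(\lambda,\mu),\qquad 0<\lambda,\mu\le1. \tag{4}$$

*If $\ell(0+)<\infty$, and in particular under (1), $x_\lambda$ has a limit $\bar x$ as $\lambda\downarrow0$, and*

$$\|x_\lambda-\bar x\|\le\frac1{\sqrt\alpha}\int_0^\lambda\sqrt{-\eta'\tau'}\le\frac1{2\sqrt\alpha}\int_0^\lambda\frac{\|y_\mu\|}{\sqrt\mu}\,d\mu . \tag{5}$$

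*Proof :* Adding the monotonicity inequalities for $A$ and $B$, we get

$$\begin{aligned}\alpha\|x_\lambda-x_\mu\|^2&\le-\langle y_\lambda-y_\mu,\lambda y_\lambda-\mu y_\mu\rangle\\&\le(\lambda+\mu)\eta(\lambda)\eta(\mu)-\lambda\eta(\lambda)^2-\mu\eta(\mu)^2=\Pi(\lambda,\mu).\end{aligned}$$

For $\mu<\lambda$, either of the inequalities $\eta(\mu)<\eta(\lambda)$ and $\tau(\lambda)<\tau(\mu)$ would make $\Pi$ negative. Hence $\eta$ is a profile. By (4), $x_\lambda$ is locally Lipschitzian and $\alpha\|x_\lambda'\|^2\le-\eta'\tau'$ a.e. We conclude by integration and (3). ■

*Remark :* If $\eta>0$, consider the point $(\sqrt\alpha\,x_\lambda,\sqrt\lambda\,\|y_\lambda\|)$ of the Poincaré half-space $X\times(0,\infty)$. Inequality (4) can be written

$$\frac{\alpha\|x_\lambda-x_\mu\|^2+\lambda\|y_\lambda\|^2+\mu\|y_\mu\|^2}{2\sqrt{\lambda\mu}\,\|y_\lambda\|\,\|y_\mu\|}\le\cosh\Big(\frac12\log\frac\lambda\mu\Big).$$

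The left-hand side is the hyperbolic cosine of the distance between the two points. So (4) is an inequality of Schwarz-Pick type: in the time $\frac12\log(1/\lambda)$, the point moves with hyperbolic speed at most 1.

Conversely, every curve satisfying (4) with $\alpha=1$ is realized, after adding one coordinate and slightly changing the parameter.

**PROPOSITION 3 :** *Let $\eta$ be a profile, and let $\gamma:(0,1]\to L$ satisfy $\|\gamma(\nu)-\gamma(\nu')\|^2\le\Pi(\nu,\nu')$ for all $\nu,\nu'$. There is a maximal monotone $B$, strongly monotone with constant 1, such that for $A=\partial\chi_H$ and all $\lambda>0$,*

$$x_\lambda=\big(\gamma(\nu),\tau(\nu)\big),\qquad\nu=\frac\lambda{1+\lambda}.$$

*For $\lambda\le1$ we have $\|y_\lambda\|\le\eta(\lambda)$. If $\gamma$ and $\tau\eta$ are bounded, we can also obtain $D(A)\cap D(B)\ne\emptyset$.*

*Proof :* The hypothesis says that the pairs

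$$\big((\gamma(\nu),\tau(\nu)),\,(-\gamma(\nu),-\eta(\nu))\big),\qquad 0<\nu\le1,$$

form a monotone set. In the bounded case, add the pair $((c,0),(c,0))$, where $c\in L$ and $\|c\|^2\ge\sup(\|\gamma\|^2+\tau\eta)$. The new monotonicity products are $\|c\|^2-\|\gamma\|^2-\tau\eta\ge0$.

Let $B-I$ be a maximal continuation of this set. Since $(1+1/\lambda)\tau(\nu)=\eta(\nu)$, the stated point solves $(P_\lambda)$. Finally $\|y_\lambda\|=\tau(\nu)/\lambda\le\tau(\lambda)/\lambda$. ■

For example, let $0<\beta<1/2$. By (5), the bound $\|y_\lambda\|\le\lambda^{-\beta}$ gives $\|x_\lambda-\bar x\|=O(\lambda^{1/2-\beta})$. This order is attained in the plane: take $\eta(\nu)=\nu^{-\beta}$ and $\gamma(\nu)=\ell(0+)-\ell(\nu)$, which is a positive multiple of $\nu^{1/2-\beta}$.

## 4. MAIN CONSTRUCTION

We now prescribe the limits of the whole operator $A_\lambda+B$, together with the growth of the multipliers. In addition, $A+B$ will be as large as (2) allows.

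**THEOREM 2 :** *Let $\mathcal K$ be a compact connected set of maximal monotone operators on $X$, with at least two elements. Suppose that their graphs have a common point and that their domains lie in a hyperplane $H$. Let $\eta$ be a critical profile, let $\lambda_k\downarrow0$, and put $A=\partial\chi_H$. Then there is a maximal monotone $B$ such that:*

1. *$\omega(A,B)=\mathcal K$, and each element of $\mathcal K$ is the limit of a subsequence of $A_{\lambda_k}+B$;*
2. *$A+B=\bigcap_{T\in\mathcal K}T$;*
3. *as $\lambda\downarrow0$, $y_\lambda(\xi)$ is bounded if $\xi$ is in the range of $I+A+B$, and $\|y_\lambda(\xi)\|=\eta(\lambda)+O(1)$ for every other $\xi\in X$.*

We first translate the data into nonexpansive maps. A maximal monotone operator with domain in $H$ is unchanged when $\{0\}\times\mathbb R$ is added to its values. By Proposition 1.2, applied in $L$, these operators are exactly the sets

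$$T_N=\Big\{\Big(\big(\tfrac{w+Nw}2,0\big),\big(\tfrac{w-Nw}2,h\big)\Big)\ \Big|\ w\in L,\ h\in\mathbb R\Big\},$$

with $N:L\to L$ nonexpansive. Since $(I+T_N)^{-1}(w,h)=(\frac{w+Nw}2,0)$, convergence of $T_N$ means pointwise convergence of $N$. We regard $\mathcal K$ as a set of such maps.

Let $E$ be the set where all the maps of $\mathcal K$ agree, and let $N_E$ be their common restriction. The set $E$ is closed and nonempty, and $\Omega=L\setminus E$ is nonempty. Let $\mathcal E\supset\mathcal K$ be the set of all nonexpansive extensions of $N_E$ to $L$. Two of them differ at $w$ by at most $2d(w,E)$. Hence $\mathcal E$ is convex and compact, and its topology is given by the norm $\sup_w\|Nw\|/(1+\|w\|^2)$. Put

$$\delta(w,c)=\inf_{e\in E}\big(\|w-e\|^2-\|c-N_Ee\|^2\big).$$

This function is concave in $c$, and $\delta(w,Nw)\ge0$ for $N\in\mathcal E$.

We need an extension which leaves room for motion outside $E$. Some directions may be rigid for every extension, and the next lemma splits them off. Its proof uses Fitzpatrick's function [6] in Minty's coordinates. The averaging of countably many extensions is a known device for Lipschitz maps (see for instance [9]).

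**LEMMA 2 :** *There are a subspace $V\subset L$, with orthogonal projection $\pi$, a nonexpansive affine map $U:L\to V^\perp$ and a map $N_*\in\mathcal E$ with the following properties, where*

$$p(w,w')=\big(\|w-w'\|^2-\|Uw-Uw'\|^2\big)^{1/2}.$$

1. *Every $N\in\mathcal E$ satisfies $N=U+\pi N$, and hence $\|\pi Nw-\pi Nw'\|\le p(w,w')$.*
2. *For each compact $K\subset\Omega$ there is $\sigma\in(0,1)$ such that, for $w,w'\in K$,*

$$\delta(w,N_*w)\ge\sigma,\qquad\|\pi N_*w-\pi N_*w'\|\le(1-\sigma)\,p(w,w').$$

*Proof :* Expanding the squares gives $\delta(w,c)=\|w\|^2-\|c\|^2-\Phi(w,c)$, where $\Phi$ is a supremum of affine functions. The convex set $\mathcal D=\operatorname{dom}\Phi$ contains the graph of every $N\in\mathcal E$, so its projection on the first factor is $L$. Its affine hull therefore has the form

$$\operatorname{aff}\mathcal D=\{(w,Uw+v)\mid w\in L,\ v\in V\},$$

with $V$ a subspace and $U:L\to V^\perp$ affine. For $N\in\mathcal E$ we get $U=(I-\pi)N$. This shows that $U$ is nonexpansive and proves part 1.

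We use three facts from [15, Theorems 6.1, 6.6 and 10.1]. An open segment joining a point of $\operatorname{ri}\mathcal D$ to a point of $\mathcal D$ lies in $\operatorname{ri}\mathcal D$. The set $\operatorname{ri}\mathcal D$ also projects onto $L$. The function $\Phi$ is continuous on $\operatorname{ri}\mathcal D$. By the last fact,

$$\mathcal O=\{(w,c)\in\operatorname{ri}\mathcal D\mid\delta(w,c)>0\}$$

is open in $\operatorname{aff}\mathcal D$.

Let $w\in\Omega$. Two maps of $\mathcal K$ take distinct values $c_0,c_1$ at $w$, and their midpoint $c$ satisfies $\delta(w,c)\ge\|c_0-c_1\|^2/4>0$. Move $c$ slightly towards a point $c'$ with $(w,c')\in\operatorname{ri}\mathcal D$. By concavity we obtain a point of $\mathcal O$. Kirszbraun's theorem then gives $N\in\mathcal E$ with $(w,Nw)\in\mathcal O$. This property persists if $N$ is averaged with any other element of $\mathcal E$.

Consequently, for any $w_1,w_2\in\Omega$, distinct or not, there is $N\in\mathcal E$ with $(w_i,Nw_i)\in\mathcal O$ for $i=1,2$. Put $v_i=\pi Nw_i$. If $v_1\ne v_2$, move $v_1$ slightly towards $v_2$. We still have $(w_i,Uw_i+v_i)\in\mathcal O$, and now

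$$v_1=v_2\qquad\text{or}\qquad\|v_1-v_2\|<p(w_1,w_2).$$

In both cases there are $\sigma\in(0,1)$ and open balls $W_i\subset\Omega$ centred at $w_i$, disjoint if $v_1\ne v_2$, such that

$$\delta(w,Uw+v_i)\ge\sigma\ \text{ on }W_i,\qquad\|v_1-v_2\|\le(1-\sigma)p\ \text{ on }W_1\times W_2 .$$

The map equal to $N_E$ on $E$ and to $U+v_i$ on $W_i$ is nonexpansive. It therefore extends to an element of $\mathcal E$.

Cover $\Omega\times\Omega$ by a sequence of such products $W_1^m\times W_2^m$, $m\ge1$, with corresponding maps $N^m$ and constants $\sigma^{(m)}$. Set $N_*=\sum2^{-m}N^m$. By part 1 and the concavity of $\delta(w,\cdot)$, both inequalities of part 2 hold on $W_1^m\times W_2^m$ with the constant $2^{-m}\sigma^{(m)}$. Finitely many of these products cover $K\times K$. ■

*Proof of Theorem 2 :*

*a) A slow path in $\mathcal E$.* Let $\{N_j\}_{j\ge1}$ be a sequence given by (C) for $\mathcal K$, and put

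$$M_j=\Big(1-\frac1j\Big)N_j+\frac1jN_*,\qquad\Omega_j=\{w\mid\|w\|\le j,\ d(w,E)\ge1/j\}.$$

The compact sets $\Omega_j$ increase to $\Omega$. Let $\sigma_j$ be the constant of Lemma 2 for $\Omega_j$, and put $\varepsilon_j=\sigma_j/(j+1)$. On $\Omega_j$, two elements of $\mathcal E$ differ by at most $R_j=2j+2d(0,E)$.

Since $\eta$ is critical, we can choose $0=r_0<r_1<r_2<\cdots$ such that, for every $j\ge1$:

- $r_j$ is one of the numbers $\ell(\lambda_k)$;
- both $r_j-r_{j-1}$ and $r_{j+1}-r_j$ are at least $R_j/\varepsilon_j$;
- $4\lambda\eta(\lambda)^2\le\varepsilon_j$ whenever $\ell(\lambda)\ge r_j$.

For $r\ge r_1$, define $G_r\in\mathcal E$ by $G_{r_j}=M_j$ and affine interpolation in $r$. The distance from $G_r$ to $N_j$ tends to zero as $j\to\infty$, uniformly for $r\in[r_j,r_{j+1}]$. So $\mathcal K$ is the cluster set of $G_r$ as $r\to\infty$, and also that of the sequence $G_{r_j}$.

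Call $(w,r)$ *active* if $r_j\le r<r_{j+1}$ and $w\in\Omega_j$ for some $j\ge1$. For such $r$, the map $N_*$ has weight at least $1/(j+1)$ in $G_r$. Hence, for $w,w'\in\Omega_j$,

$$\delta(w,G_rw)\ge\varepsilon_j,\qquad\|\pi G_rw-\pi G_rw'\|\le(1-\varepsilon_j)\,p(w,w'). \tag{6}$$

We claim that any two active pairs satisfy

$$\|G_rw-G_{r'}w'\|^2\le\|w-w'\|^2+(r-r')^2. \tag{7}$$

Suppose that $r'\le r$ and $r_j\le r<r_{j+1}$, so that $w,w'\in\Omega_j$. Then

$$\|G_rw'-G_{r'}w'\|\le\varepsilon_j(r-r').$$

If $r'\ge r_{j-1}$, this holds because the interpolation at $w'$ has speed at most $\varepsilon_j$ between $r'$ and $r$. If $r'<r_{j-1}$, it holds because the right-hand side is at least $R_j$. Together with (6), it gives

$$\|\pi G_rw-\pi G_{r'}w'\|^2\le\big((1-\varepsilon_j)p(w,w')+\varepsilon_j(r-r')\big)^2\le p(w,w')^2+(r-r')^2 .$$

Adding $\|Uw-Uw'\|^2$ proves (7).

*b) The operator $B$.* Consider the pairs

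$$\Big(\big(\tfrac{e+N_Ee}2,\,0\big),\ \big(\tfrac{e-N_Ee}2,\,0\big)\Big),\qquad e\in E, \tag{8}$$

$$\Big(\big(\tfrac{w+G_rw}2,\,\tau(\lambda)\big),\ \big(\tfrac{w-G_rw}2,\,-\eta(\lambda)\big)\Big),\qquad r=\ell(\lambda),\quad(w,r)\text{ active}. \tag{9}$$

We check that they form a monotone set. For two pairs (8), this follows from the nonexpansiveness of $N_E$. For a pair (8) and a pair (9), the monotonicity product is at least

$$\tfrac14\delta(w,G_rw)-\lambda\eta(\lambda)^2,$$

which is nonnegative by (6) and the choice of $r_j$. For two pairs (9), with parameters $\lambda$ and $\mu$, the product equals

$$\tfrac14\big(\|w-w'\|^2-\|G_rw-G_{r'}w'\|^2\big)+\Pi(\lambda,\mu),$$

which is nonnegative by (7) and (3). Let $B$ be any maximal continuation of this set.

*c) The limits.* Recall that $A_\lambda(s,t)=(0,t/\lambda)$. If $w\in\Omega$, the pair $(w,\ell(\lambda))$ is active for all small $\lambda$, and (9) gives

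$$x_\lambda\big(w,\tau(\lambda)\big)=\big(\tfrac12(w+G_{\ell(\lambda)}w),\ \tau(\lambda)\big).$$

If $w\in E$, (8) gives $x_\lambda(w,0)=(\frac12(w+N_Ew),0)$.

To treat an arbitrary last coordinate, let $x=x_\lambda(w,h)$ and $x'=x_\lambda(w,h')$ have last coordinates $t$ and $t'$. The monotonicity of $B$ gives

$$\|x-x'\|^2+(t-t')^2/\lambda\le(h-h')(t-t').$$

It follows that $|t-t'|/\lambda\le|h-h'|$ and $\|x-x'\|\le\sqrt\lambda\,|h-h'|$. Since $\tau(\lambda)\to0$, we obtain for every $(w,h)\in X$

$$x_\lambda(w,h)=\big(\tfrac12(w+G_{\ell(\lambda)}w),\ 0\big)+o(1).$$

With step a), this proves part 1.

By (8), $A+B$ contains $\bigcap_{T\in\mathcal K}T$. The reverse inclusion is (2), so part 2 holds. The range of $I+A+B$ is then $E\times\mathbb R$. Since $\|y_\lambda(w,h)\|=|t|/\lambda$, part 3 follows from the bound on $|t-t'|/\lambda$, with $h'=0$ for $w\in E$ and $h'=\tau(\lambda)$ for $w\in\Omega$. ■

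## 5. MORE ON THE MAXIMAL CONTINUATIONS OF $A+B$

**THEOREM 3 :** *A set $\mathcal K$ of maximal monotone operators on $\mathbb R^n$, $n\ge2$, equals $\omega(A,B)$ for some maximal monotone pair with $D(A)\cap D(B)\ne\emptyset$ if and only if one of the following holds:*

1. *$\mathcal K$ is a singleton;*
2. *$\mathcal K$ is nonempty, compact and connected, the graphs of its elements have a common point, and their domains lie in one hyperplane.*

*Given any profile $\theta$ with $\int_0^1\theta(\lambda)\lambda^{-1/2}d\lambda=\infty$, the pair can be chosen so that, for each $\xi$, $\|y_\lambda(\xi)\|\le\theta(\lambda)$ for all small $\lambda$.*

*Proof :* Suppose that the domains meet. The map $\lambda\mapsto A_\lambda+B$ is continuous on $(0,1]$ by Theorem 1, and its range is relatively compact by Proposition 2.1. Thus $\omega(A,B)$ is a decreasing intersection of nonempty compact connected sets, and it has these three properties. By (2), its elements contain the nonempty graph $A+B$.

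If $\omega(A,B)$ is not a singleton, some $x_\lambda(\xi)$ does not converge. By Theorem 1, $y_\lambda(\xi)$ is then unbounded, so $\overline{D(A)}\cap\overline{D(B)}$ lies in a hyperplane by Proposition 2.3. By Proposition 2.2, this intersection contains the range of $(I+T)^{-1}$, which is $D(T)$, for every $T\in\omega(A,B)$.

Conversely, a singleton $\{T\}$ is obtained with $A=0$ and $B=T$. In the other case, apply Theorem 2 with a critical profile $\eta\le\theta/2$ given by Lemma 1. ■

*Remarks :*

1. Let $S$ be a nonempty monotone operator such that $S=S+\partial\chi_H$. Every maximal continuation of $S$ has its domain in $H$. These continuations correspond to the nonexpansive extensions of one partial map, which form a compact convex set. If there are several, Theorem 2 gives a pair with $A+B\supset S$ for which *every maximal continuation of $A+B$ is a limit of regularized sums*. For $S=\{0\}\times H^\perp$, a single pair produces all the maximal monotone operators $T$ with $D(T)\subset H$ and $0\in T0$.

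2. The variational sum is contained in every element of $\omega(A,B)$. It is therefore not maximal for any of the pairs of Theorem 2.

The construction above uses extension theorems. We now give an explicit example which is close to the convex case. Recall that an operator is *$m$-cyclically monotone* if $\sum_{i=1}^m\langle v_i,x_{i+1}-x_i\rangle\le0$ for all pairs $(x_1,v_1),\dots,(x_m,v_m)$ of its graph, where $x_{m+1}=x_1$. A maximal monotone operator is a subdifferential exactly when this holds for all $m$ [15].

Fix $m\ge2$ and $0<\varepsilon\le1/(60m^2)$. Define $C$ on $\mathbb R^2$ by

$$C(s,t)=\Big(s(1+\varepsilon\sin\log t),\ -\frac{\varepsilon s^2}t\Big)\quad(t>0),\qquad C(0,0)=\{0\}\times(-\infty,0],$$

with empty values elsewhere.

**PROPOSITION 4 :** *The operator $B=I+C-(1,0)$ is maximal monotone, strongly monotone and $m$-cyclically monotone. For $A=\partial\chi_{\mathbb R\times\{0\}}$ the domains meet, and the cluster set of $x_\lambda$ is the segment $[\frac1{2+\varepsilon},\frac1{2-\varepsilon}]\times\{0\}$.*

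*Proof :* We first show that $C$ is $m$-cyclically monotone. The pairs of its graph above $(0,0)$ are limits of pairs with $t>0$, so it suffices to consider a cycle $(s_i,t_i)$ with all $t_i>0$. Put

$$u_i=\log\frac{t_{i+1}}{t_i},\quad Q=\sum\min(1,|u_i|),\quad\Delta=\sum|s_{i+1}-s_i|,\quad b=\min|s_i| .$$

Then $\sum u_i=0$, $Q\le m$ and $|s_i|\le b+\Delta$.

The numbers $a_i=1+\varepsilon\sin\log t_i$ satisfy $a_1\ge1/2$ and $|a_i-a_1|\le2\varepsilon Q$. Also $\sum s_i(s_{i+1}-s_i)=-\frac12\sum(s_{i+1}-s_i)^2\le-\Delta^2/(2m)$. So the first coordinates contribute

$$\sum a_is_i(s_{i+1}-s_i)\le-\frac{\Delta^2}{4m}+2\varepsilon Q(b+\Delta)\Delta .$$

For the second coordinates, write $s_i^2=b^2+(s_i^2-b^2)$ and use the inequalities $e^u-1-u\ge\frac13\min(1,u^2)$ and $1-e^u\le\min(1,|u|)$. Their contribution is

$$\varepsilon\sum s_i^2(1-e^{u_i})\le-\frac{\varepsilon b^2Q^2}{3m}+\varepsilon(2b\Delta+\Delta^2)Q .$$

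Since $4bQ\Delta-b^2Q^2/(3m)\le12m\Delta^2$, the total is at most $\big(15\varepsilon m-\frac1{4m}\big)\Delta^2\le0$. Repeating points in the cycle shows that $C$ is also monotone.

Next we solve $(w,h)\in(I+C)(s,t)$. If $w=0$, take $s=0$ and $t=\max(h,0)$. If $w\ne0$, put $s=w/(2+\varepsilon\sin\log t)$. Then $t-\varepsilon s^2/t$ is continuous in $t>0$, with limits $-\infty$ and $+\infty$ at the two ends, so it takes the value $h$. Hence $C$ is maximal, and the properties of $B$ follow.

The origin belongs to both domains. Problem $(P_\lambda)$ reads

$$s(2+\varepsilon\sin\log t)=1,\qquad t^2=\frac{\varepsilon\lambda}{1+\lambda}\,s^2,\qquad t>0 .$$

Its solution is continuous in $\lambda$ by Theorem 1, and $t\to0$ as $\lambda\downarrow0$. So $\sin\log t$ takes every value in $[-1,1]$ for arbitrarily small $\lambda$. ■

## 6. APPLICATION TO THE SPLITTING ITERATION

The two-step algorithm of [12] computes the points $x_{\lambda_k}$ for a sequence $\lambda_k\downarrow0$. The scheme of Lions [11] and Passty [14] makes one step for each parameter:

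$$u_k=(I+\lambda_kB)^{-1}(I+\lambda_kA)^{-1}u_{k-1},\qquad\sum\lambda_k=\infty . \tag{10}$$

We show that (1) is the optimal growth condition, and that no such sequence of parameters, fixed in advance, restores convergence for either method.

**THEOREM 4 :** *Let $\theta$ be a profile with $\int_0^1\theta(\lambda)\lambda^{-1/2}d\lambda=\infty$. Let $\Gamma$ be a nonempty compact connected subset of a hyperplane $H$, and let $\lambda_k\downarrow0$ with $\sum\lambda_k=\infty$. Put $A=\partial\chi_H$. There is a maximal monotone $B$, strongly monotone with constant 1, such that:*

1. *$D(A)\cap D(B)\ne\emptyset$, and $\|y_\lambda\|\le\theta(\lambda)$ for $0<\lambda\le1$;*
2. *$\Gamma$ is the cluster set of $x_\lambda$ as $\lambda\downarrow0$, of the sequence $x_{\lambda_k}$, and of every sequence generated by (10).*

*Proof :* Take a critical profile $\eta\le\theta$. Regard $\Gamma$ as a subset of $L$, and let $\{g_j\}$ be a sequence given by (C) for $\Gamma$. Put $\nu_k=\lambda_k/(1+\lambda_k)$ and choose $k_1<k_2<\cdots$ such that

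$$\ell(\nu_{k_{j+1}})-\ell(\nu_{k_j})>\|g_{j+1}-g_j\|,\qquad\prod_{k_j<k\le k_{j+1}}(1+\lambda_k)\ge2 .$$

Let $g:[0,\infty)\to L$ take the value $g_j$ at $\ell(\nu_{k_j})$, be affine between these points and be constant before the first one. It is 1-Lipschitzian. By (3), the bounded curve $\gamma=g\circ\ell$ satisfies the hypothesis of Proposition 3. That proposition provides $B$ and part 1. Since $\tau\to0$, it also gives the assertions on $x_\lambda$ and $x_{\lambda_k}$.

Let $d_k=\|u_k-x_{\lambda_k}\|$. By Proposition 1.4,

$$d_k\le\frac{d_{k-1}+\|x_{\lambda_k}-x_{\lambda_{k-1}}\|}{1+\lambda_k}.$$

For $k_j\le k\le k_{j+1}$, the point $\gamma(\nu_k)$ moves monotonically along $[g_j,g_{j+1}]$ and $\tau(\nu_k)$ is nonincreasing. The norms of the increments of $x_{\lambda_k}$ in this block therefore add up to at most

$$v_j=\|g_{j+1}-g_j\|+\tau(\nu_{k_j}),$$

and $v_j\to0$. Hence $d_{k_{j+1}}\le d_{k_j}/2+v_j$, and $d_k\le d_{k_j}+v_j$ inside the block. It follows that $d_k\to0$. ■

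*Remarks :*

1. The conditions on $\Gamma$ are necessary. If $B$ is strongly monotone and the domains meet, Theorem 1 and Proposition 2 show that the cluster set of $x_\lambda$ is nonempty, compact, connected and contained in a hyperplane.

2. When $\Gamma$ has more than one point, the multipliers are unbounded and $(P)$ has no solution. Theorem 4 therefore does not address the conjecture at the end of [12], which concerns (10) for solvable problems.

## 7. CONCLUSION

For a strongly monotone $B$, bounded multipliers characterize the solvability of $(P)$, but the regularized solutions converge under much faster growth. A profile $\theta$ bounding the multipliers guarantees their convergence exactly when $\theta(\lambda)/\sqrt\lambda$ is integrable at zero.

Beyond this threshold, partial regularization need not select a maximal continuation of $A+B$. When the domains meet, the restrictions of Theorem 3 are the only ones on its limits, even if the regularized operator is the normal cone of a single linear constraint. The good behaviour of the cylinder example of [12] is explained by its convex structure, and cyclic monotonicity of finite order cannot replace that structure.
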